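# Using Noisy Side Information to Learn Low-Rank Matrices When Almost All Observations Are Corrupted

Claude

*Autonomous unpublished manuscript*

## Abstract

If half of the observed entries of a low-rank matrix can be overwritten, the data no longer determine the matrix, even when its row and column spaces are known. We show that noisy side information removes this barrier. Suppose each row and column comes with a copy of its latent vector, perturbed by Gaussian noise of any fixed strength. An adversary who knows the matrix, but not this noise, chooses the observed entries and overwrites all but a $\gamma$ fraction of those in each row and column. For every $\gamma>0$, a closed-form estimator recovers the matrix to any fixed accuracy from $O(r)$ entries per row and column. The result holds for $n\times n$ matrices with latent dimension $r\ge\log^4n$, under a deterministic condition that Gaussian factors satisfy. When the errors have random locations and arbitrary values bounded away from zero, we also obtain exact recovery in polynomial time at every corruption rate below one. The bilinear form linking the two sets of features is either given or learned from a vanishing fraction of trusted entries.

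**Keywords:** side information, robust PCA, matrix completion, breakdown point, deconvolution

## 1. Introduction

Recovering a low-rank matrix $L_0$ from incomplete and unreliable entries is a basic task in machine learning, with matrix completion and robust PCA as its best known instances. In many applications the rows and columns also have *features*, such as profiles of users and descriptions of products, which are only loosely related to the latent factors of $L_0$.

Chiang, Dhillon and Hsieh (2018) proposed a model that uses such noisy features when entries are both missing and corrupted. They proved approximate recovery under any sampling distribution, provided that the total magnitude of the corruption is $o(n/\sqrt{\log n})$. They also asked how much side information can improve guarantees of exact recovery.

One limit appears to be beyond the reach of features. If half of the entries come from $L_0$ and half from $-L_0$, then even perfect knowledge of the row and column spaces does not tell us which matrix is the true one. Accordingly, earlier guarantees for a corrupted majority require errors with random signs (Table 1).

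We show that this limit can be passed with very weak features. For example, features that explain 1% of the variance of $L_0$ suffice for recovery when 99% of the observations are adversarial. The features alone predict almost nothing, and the observations alone may fit a hundred different matrices equally well. Together they identify $L_0$, and do so efficiently.

**Organization of the paper.** We address three questions:

- What kind of side information can identify $L_0$ when most observations are wrong?
- How can it be used without searching through the competing explanations of the data?
- How many observations are needed, and when is recovery exact?

Section 2 gives the model and the algorithms. Section 3 states the guarantees, and Section 4 shows that the main hypotheses cannot be dropped. Section 5 discusses related work. All proofs are in Appendix A. Our contributions are as follows:

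- We prove recovery to any fixed accuracy at every corruption rate below one. The missing entries, the corrupted entries and their values are all adversarial, and the number of observations is of optimal order (Theorem 4).
- We prove exact recovery at every corruption rate below one for randomly located gross errors with arbitrary signs (Theorem 5).
- We show that the bilinear form relating the features need not be known if a few entries can be trusted (Corollary 6).

| Result | Features | Error locations | Error values | Corrupted fraction | Recovery |
|---|---|---|---|---|---|
| Hsu et al. (2011); Netrapalli et al. (2014) | none | adversarial | adversarial | $O(1/r)$ | exact |
| Niranjan et al. (2017) | perfect, dimension $d$ | adversarial | adversarial | $O(1/d)$ | exact |
| Candès et al. (2011); Chiang et al. (2016) | none; perfect | random | fixed | small constant | exact |
| Ganesh et al. (2010); Chen et al. (2013) | none | random | random signs | any $<1$ | exact |
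| Theorem 4 | noisy | adversarial | adversarial | any $<1$ | any fixed accuracy |
| Theorem 5 | noisy | random | fixed, gross | any $<1$ | exact |

Table 1: Guarantees under corruption. The earlier results assume incoherence. Ours make the stronger assumptions on the factors described in Section 2.1.

## 2. Exploiting Side Information When Most Observations Are Corrupted

We first state the problem. We then explain the idea in an idealized case and give the two algorithms.

### 2.1. Learning from Missing and Corrupted Observations

Write $\|\cdot\|$ for the Euclidean or spectral norm, and call a row or a column a *line*. The target matrix and the features are

$$L_0=\frac{UM_0V^T}{\sqrt r},\qquad X=U+\sigma W,\qquad Y=V+\sigma W'. \tag{1}$$

Here $U,V\in\mathbb R^{n\times r}$, the matrix $M_0$ is fixed with $\|M_0\|\le1$, and $W,W'$ have independent standard Gaussian entries. The rows of $U,V,X,Y$ are $u_i,v_j,x_i,y_j$. We observe $R=L_0+S_0$ on a set $\Omega_{obs}$. The pair $(\Omega_{obs},S_0)$ may depend arbitrarily on $U,V,M_0$. The feature noise $(W,W')$ is independent of all of these.

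We assume that $\sigma$ is known. Until Section 3.3 we also assume that the features are *calibrated*, meaning that $M_0$ is known. The basic example has $M_0=I$ and standard Gaussian $U,V$. In that example the entries of $L_0$ have variance one, so $\|L_0\|_F\approx n$, and the features explain a fraction $(1+\sigma^2)^{-2}$ of this variance.

Our first theorem needs only the following property of the factors. Here $V_J$ consists of the rows of $V$ indexed by $J$.

**Definition 1 (Regular factors)** *For $\mu\ge1$, a matrix $V\in\mathbb R^{n\times r}$ is $\mu$-regular if $\|V\|\le\mu\sqrt n$ and, for every $J\subseteq[n]$,*

$$\max_{j,k}|(VV^T-rI)_{jk}|\le\mu\sqrt{r\log n}, \tag{R1}$$

$$\|V_J\|^2\le\mu\,(r+|J|\log n), \tag{R2}$$

$$\|V_J^TV_J-|J|I\|_F\le\mu\big(r\sqrt{|J|}+r^{3/2}+|J|\log n\big). \tag{R3}$$

Condition (R1) is a form of the strong incoherence of Candès and Tao (2010).

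**Lemma 2** *There is an absolute constant $\mu$ such that, for $\log^4n\le r\le n$, a standard Gaussian $n\times r$ matrix is $\mu$-regular with probability $1-o(1)$.*

### 2.2. Idealized Case: Known Column Factors

This subsection is motivation only. Suppose that $V$ is known and Gaussian, and that we see infinitely many entries of one row. A fraction $\gamma$ of them equal $\langle a,v_j\rangle$. The others are drawn from decoys $\langle a_k,v_j\rangle$.

The row's features give a hint $z=a+\sigma g$ with $g\sim N(0,I/r)$. The hint is far from $a$ when $\sigma$ is large. However, $g$ is nearly orthogonal to any vector chosen without seeing it, so

$$\|z-a_k\|^2\approx\sigma^2+\|a-a_k\|^2 .$$

The true vector is therefore the candidate closest to the hint. We need to find it without listing the candidates.

Take one Newton step from $z$ for a regression estimator with score function $\psi$, approximating the Hessian by a multiple of the identity. By Gaussian integration by parts, the step lands at a weighted average of the candidates. The weight of $a_k$ is its frequency times $\mathbb E\,\psi'(\|z-a_k\|\xi)$, where $\xi\sim N(0,1)$.

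We choose $\psi$ so that Gaussian smoothing with variance $\sigma^2$ turns $\psi'$ into a narrow bump. For a bandwidth $B$ and $s\in\mathbb R$, define

$$\psi_s(t)=\frac1\pi\int_0^B\Big(1-\frac\omega B\Big)\,e^{s\omega^2/2}\,\frac{\sin\omega t}{\omega}\,d\omega . \tag{2}$$

Smoothing $\psi_{\sigma^2}'$ in this way gives the Fejér kernel $\psi_0'$, which has height $B/2\pi$ and integral one. So the truth has weight of order $\gamma B$. A decoy at distance $D$ has its frequency multiplied by $O(1/D)$. All decoys together then displace the average by only $O(1/(\gamma B))$.

### 2.3. The Proposed Estimator: Exploiting Noisy Side Information

In the actual problem, $V$ is also noisy, the corrupted values need not follow any linear model, and the adversary chooses the observed columns. Two changes suffice. We deconvolve the noise in $Y$ as well, and we keep the hint in the few directions that the observed columns over-represent.

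---

**Algorithm 1: One-Step Estimator**

**Input:** $R,\Omega_{obs},X,Y,M_0,\sigma,\gamma$, and an accuracy $\epsilon_0\in(0,1)$.

Set $\Lambda=32(1+\sigma^2)^2/\epsilon_0^2$ and $B=32\sqrt\Lambda/(\gamma\epsilon_0)$. For each row $i$, let $J$ be its set of observed columns, let $N=|J|$, and do the following.

1. Draw $g_i'\sim N(0,I)$ and form the hint
$$z=\big(M_0^Tx_i+\sigma(I-M_0^TM_0)^{1/2}g_i'\big)/\sqrt r .$$
2. With $s=\sigma^2(1+\|z\|^2)$ and $\rho_j=\langle z,y_j\rangle-R_{ij}$, compute
$$F=\frac1N\sum_{j\in J}\psi_s(\rho_j)\,y_j,\qquad c=\frac1N\sum_{j\in J}\psi_s'(\rho_j).$$
3. Let $\Pi$ project onto the eigenvectors of $Y_J^TY_J/N$ with eigenvalue above $\Lambda$. Set
$$\hat a_i=\Pi z+(I-\Pi)\big((1+\sigma^2)z-F/c\big).$$

Let $\hat A$ have rows $\sqrt r\,\hat a_i$. Obtain $\hat A'$ in the same way from the transposed problem. Let $\bar A,\bar A'$ be these matrices with their singular values capped at $\mu\sqrt n$.

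**Output:** $L^*=\bar A\,M^+\bar A'^T/\sqrt r$, where $M^+=M_0^T(M_0M_0^T+\epsilon_0I)^{-1}$.

---

The matrices $\hat A$ and $\hat A'$ estimate $UM_0$ and $VM_0^T$. The noise added in step 1 makes the error of the hint isotropic. Computing $L^*$ in factored form takes $O(|\Omega_{obs}|r^2)$ arithmetic operations and evaluations of (2) or its derivative.

### 2.4. Refinement to Exact Recovery

Now suppose that each entry is observed with probability $p$, that each observed entry is clean with probability $\gamma$, and that every error has magnitude at least $\tau$. Suppose also that $\|M_0^{-1}\|\le\kappa$. Let $\chi(t)=t\,\mathbf 1\{|t|<\tau/2\}$, applied entrywise, and let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero.

---

**Algorithm 2: Exact Recovery**

Set $T=\lceil2\log_2n\rceil$ and $q=r\sqrt{\log n}/n$. Independently assign each observed entry to at most one of the batches $\Omega_0,\dots,\Omega_T$, choosing each batch with probability $q/p$. Run Algorithm 1 on $\Omega_0$, with $\gamma/2$ in place of $\gamma$, to get $\hat A$ and $\hat A'$. Set $Z_0=0$. For $t=1,\dots,T$:

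1. With $q_t=q/(1-tq)$, set $Z'=Z_{t-1}+(\gamma q_t)^{-1}\mathcal P_{\Omega_t}\chi(R-Z_{t-1})$.
2. Project each row of $\sqrt r\,Z'Y/n$ onto the ball of radius $2\epsilon_0\sqrt r$ around the same row of $\hat A$. Cap the singular values of the result at $2\sqrt n$ and call it $P$. Obtain $Q$ likewise from $\sqrt r\,Z'^TX/n$ and $\hat A'$.
3. Let $G$ be the Frobenius projection of $X^TP/n$ onto $\{G:\|G-M_0\|\le1/(2\kappa)\}$. Set $Z_t=PG^{-1}Q^T/\sqrt r$.

**Output:** the matrix of least nuclear norm that agrees with $R$ on all observed entries with $|R_{ij}-(Z_T)_{ij}|<\tau/2$.

---

The features serve a second purpose here. The systematic error left by step 1 is sparse, and multiplication by $X$ or $Y$ shrinks sparse vectors while preserving the latent spaces.

## 3. Theoretical Analysis on the Effect of Side Information

Throughout, $\mu,\sigma,\gamma,\tau,\kappa$ and the target accuracy are fixed positive constants, with $\gamma<1$. The dimension $n$ is sufficiently large in terms of these constants, and $\log^4n\le r\le n$.

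### 3.1. Recovery from Adversarially Missing and Corrupted Observations

The main step is a guarantee for a single row.

**Lemma 3** *There is a constant $C=C(\mu,\sigma,\gamma,\epsilon_0)$ with the following property. Let $U,V$ be $\mu$-regular. Suppose row $i$ has $N\ge Cr$ observed entries, of which at least $\gamma N$ satisfy $|(S_0)_{ij}|\le1/B$. Then, with probability at least $1-n^{-3}$,*

$$\|\hat a_i-M_0^Tu_i/\sqrt r\|\le\epsilon_0 .$$

Applying the lemma to every line gives our first main result.

**Theorem 4** *For every $\mu\ge1$, $\sigma>0$ and $\gamma,\epsilon\in(0,1)$ there are constants $C,\eta>0$ such that the following holds. Let $U,V$ be $\mu$-regular. Suppose every line has at least $Cr$ observed entries, and at least a $\gamma$ fraction of them satisfy $|(S_0)_{ij}|\le\eta$. Then Algorithm 1, with $\epsilon_0=(\epsilon/2\mu^2)^2$, satisfies*

$$\|L^*-L_0\|_F\le\epsilon n$$

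*with probability at least $1-2n^{-2}$ over the feature noise and its own randomness.*

The theorem requires no randomness in $\Omega_{obs}$ or $S_0$, and no bound on the size of the errors. The good entries may themselves carry small errors. The guarantee covers the whole matrix, including regions that are never sampled. For instance, the observed entries may form disconnected blocks. For Gaussian factors, the bound is a relative error bound whenever $\|M_0\|_F^2$ is of order $r$.

### 3.2. Exact Recovery from Gross Corruptions

For exact recovery we use the model of Candès et al. (2011), in which the values of the errors are fixed and their locations are random.

**Theorem 5** *Let $U,V$ be independent standard Gaussian matrices, and let $\|M_0^{-1}\|\le\kappa$. Let $S$ be any matrix, possibly depending on $U,V,M_0$, with $|S_{ij}|\ge\tau$ for all $i,j$. Independently of everything else, let each entry be*

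- *missing with probability $1-p$,*
- *observed as $(L_0)_{ij}$ with probability $p\gamma$,*
- *observed as $(L_0+S)_{ij}$ with probability $p(1-\gamma)$.*

*There are constants $C$ and $\epsilon_0$, depending only on $\sigma,\gamma,\tau,\kappa$, such that if $p\ge Cr\log^2n/n$, then Algorithm 2 outputs exactly $L_0$ with probability $1-o(1)$.*

The errors may all have the same sign, and the corrupted entries may themselves fit a low-rank matrix exactly.

### 3.3. Uncalibrated Features

In the model of Chiang et al. (2018), the bilinear form is unknown and must be learned. Proposition 7(a) below shows that a corrupted majority makes this impossible. A small trusted set restores both theorems.

**Corollary 6** *Let $U,V$ be independent standard Gaussian matrices, let $r\le n/\log^{10}n$, and let $M_0$ be unknown. Suppose we are also given $m=\lceil r^2\log^9n\rceil$ true entries of $L_0$ at independent uniform positions $(i_k,j_k)$. Form*

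$$\frac{\sqrt r}{m}\sum_{k=1}^m(L_0)_{i_kj_k}\,x_{i_k}y_{j_k}^T ,$$

*and let $\hat M$ be this matrix with its singular values capped at one. If the algorithms use $\hat M$ in place of $M_0$, the conclusions of Theorems 4 and 5 hold with probability $1-o(1)$.*

The trusted entries are a vanishing fraction of the observations. When $r\le\sqrt n/\log^5n$, almost every line contains none of them.

**Remark.** The factor $e^{s\omega^2/2}$ in (2) makes the constant $C$ of Theorem 4 exponential in a polynomial of $\sigma$, $1/\gamma$ and $1/\epsilon$, and the required $n$ is also very large. The results describe what is possible asymptotically. We make no claim about performance at practical sizes.

## 4. Limits of Side Information

The next result shows that four hypotheses are needed: calibration, secrecy of the feature noise, growing rank, and order $r$ observations per line.

**Proposition 7** *Let $U,V$ be independent standard Gaussian matrices, with $n$ even and $1\le r\le n/4$. Let $\hat L$ be any estimator. In (a)–(c) all entries are observed, and in (b)–(d) we take $M_0=I$.*

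*(a) If $M_0\in\{I,-I\}$ is unknown and half of each line is clean, an adversary can force $\mathbb E\|\hat L-L_0\|_F^2\ge n^2$ for one of the two choices. This holds even when $\sigma=0$.*

*(b) An adversary who sees $X$ can leave half of each line clean and force $\mathbb E\|\hat L-L_0\|_F^2\ge\frac{\sigma^2}{2(1+\sigma^2)}n^2$.*

*(c) There is a matrix $S$, depending only on $U,V$, such that corrupting each entry by $S_{ij}$ independently with probability $1/2$ forces $\mathbb E\|\hat L-L_0\|_F^2\ge c_\sigma n^2/r$, where $c_\sigma>0$.*

*(d) If $\Omega_{obs}$ is fixed and has at most $r/2$ entries per row, then $\mathbb E\|\hat L-L_0\|_F^2\ge\frac{\sigma^2}{8(1+\sigma^2)}n^2$, even without corruption.*

Part (c) also shows that Theorem 5 fails if the lower bound on $|S_{ij}|$ is simply removed.

## 5. Related Work

Matrix completion with perfect features was analyzed by Jain and Dhillon (2013) and Xu et al. (2013), and noisy features were treated by Chiang et al. (2015, 2018). Ledent et al. (2023) gave bounds that bridge approximate and exact recovery. Yang and Ma (2026) obtained sharp guarantees with inexact features. Latent vectors that equal a function of the features plus Gaussian noise appear in the recommender model of Agarwal and Chen (2009). None of these works recovers the matrix from a corrupted majority.

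For robust PCA, the closest results are those of Chiang et al. (2016) and Niranjan et al. (2017), which assume perfect features. Zhan and Vaswani (2015) use partial knowledge of the column space. Xue et al. (2017) use a noisy estimate of $L_0$ and evaluate it experimentally. Dense corruption is handled by Ganesh et al. (2010), Chen et al. (2013) and d'Orsi et al. (2021), all of whom rely on symmetry of the errors.

When most data are adversarial, the usual remedy is to output a list of candidates. Selecting from such a list with a little extra information is an idea found in Guruswami (2003) for codes and in Charikar et al. (2017) for learning. The list-decodable regression algorithms of Karmalkar et al. (2019) and Raghavendra and Yau (2020) use $r^{\mathrm{poly}(1/\gamma)}$ samples. Diakonikolas et al. (2021) give a statistical query lower bound of this form. Those works also allow corrupted covariates. Lemma 3 assumes regular covariates and a hint, uses $O(r)$ samples, and never forms a list.

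Several of our tools are classical. One-step M-estimation is due to Bickel (1975). Undoing Gaussian measurement error inside a score function follows Stefanski (1989) and Nakamura (1990), and band-limited deconvolution kernels appear in Stefanski and Carroll (1990). The cancellation of the hint's noise resembles the Onsager correction in message passing (Donoho et al., 2009). Step 3 of Algorithm 2 is a generalized Nyström formula (Nakatsukasa, 2020). To our knowledge, the new element is to deconvolve the noise of the *starting point*, so that one Newton step from a poor start selects a minority component.

## 6. Conclusions

Calibrated features of any fixed quality raise the tolerable corruption rate in low-rank matrix learning from at most one half to any rate below one. Approximate recovery needs $O(r)$ observations per line, under adversarial sampling and corruption. Exact recovery is possible when the errors are gross and randomly located. It remains open whether the dependence on the feature noise and the accuracy can be made polynomial, and whether the feature noise may have an unknown distribution.

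## Appendix A. Proofs

### Preliminary Lemmas

The first lemma collects standard facts. See Boucheron et al. (2013) for (a) and Davidson and Szarek (2001) for (b). Part (c) follows from integration by parts and the Hermite expansion.

**Lemma 8**

*(a) If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/2\ell^2}$.*

*(b) With probability at least $1-2e^{-t^2/2}$, the singular values of a standard Gaussian $N\times r$ matrix lie within $\sqrt r+t$ of $\sqrt N$. If $N\ge r$, the smallest has mean at least $\sqrt N-\sqrt r$.*

*(c) Let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $\varrho$. If $f$ has a bounded derivative, then $\mathbb E\,\xi f(\xi)=\mathbb Ef'(\xi)$. If $f,h$ are square integrable and orthogonal to affine functions, then $|\mathbb Ef(\xi)h(\xi')|\le\varrho^2(\mathbb Ef^2\,\mathbb Eh^2)^{1/2}$.*

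**Lemma 9** *The functions (2) have the following properties.*

*(a) For $\xi\sim N(0,1)$, we have $\mathbb E\,\psi_s(t+b\xi)=\psi_{s-b^2}(t)$, and likewise for $\psi_s'$.*

*(b) We have $|\psi_0|\le1/2$ and $\psi_0'\ge0$ everywhere, and $\psi_0'(t)\ge B/7$ for $|t|\le1/B$.*

*(c) For $s$ in a bounded interval, $\psi_s$ and its first three derivatives are uniformly bounded. Moreover, $\partial_s\psi_s=-\psi_s''/2$.*

**Proof** Part (a) follows from $\mathbb E\sin\omega(t+b\xi)=e^{-b^2\omega^2/2}\sin\omega t$.

For (b), direct integration gives

$$\psi_0'(t)=\frac B{2\pi}\Big(\frac{\sin(Bt/2)}{Bt/2}\Big)^2 .$$

This is an even probability density, and $\psi_0(0)=0$.

For (c), the integrand of $\psi_s-\psi_0$ is bounded in absolute value by $|e^{s\omega^2/2}-1|/\omega$. The other claims follow by differentiating under the integral. ■

**Lemma 10 (Chen, 2015)** *Let $L$ be a fixed $n\times n$ matrix of rank $r$ whose row and column leverage scores are at most $\mu_0r/n$. Suppose each entry is revealed independently with probability at least $C\mu_0r\log^2n/n$, where $C$ is an absolute constant. Then, with probability $1-o(1)$, $L$ is the unique completion of least nuclear norm.*

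### Proof of Lemma 2

Bernstein's inequality and a union bound give (R1). Lemma 8(b) gives $\|V\|\le3\sqrt n$.

Fix $J$ with $|J|=N\ge1$. Let $s_1,\dots,s_r$ be the singular values of $V_J$, padded with zeros. For $k\in\{2,4,\infty\}$, let $f_k$ be the $\ell_k$ norm of the vector $(s_l-\sqrt N)_{l\le r}$. By Mirsky's inequality, $f_k$ is 1-Lipschitz in the Frobenius norm. By Lemma 8(b), $\mathbb Ef_k\le Cr^{1/2+1/k}$.

There are at most $n^N$ sets of size $N$. So by Lemma 8(a), with probability $1-o(1)$ all sets $J$ satisfy

$$f_k\le Cr^{1/2+1/k}+4\sqrt{N\log n}.$$

Now (R2) follows from $\|V_J\|\le\sqrt N+f_\infty$. The identity $s^2-N=2\sqrt N(s-\sqrt N)+(s-\sqrt N)^2$ gives

$$\|V_J^TV_J-NI\|_F\le2\sqrt Nf_2+f_4^2 ,$$

which proves (R3). ■

### Proof of Lemma 3

Condition on $U,V,\Omega_{obs},S_0$. Put $a=M_0^Tu_i/\sqrt r$ and $S_j=(S_0)_{ij}$. By (R1), $\|a\|\le2$. By construction,

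$$R_{ij}=\langle a,v_j\rangle+S_j,\qquad z=a+\sigma g,\qquad y_j=v_j+\sigma w_j ,$$

where $g\sim N(0,I/r)$ and the $w_j\sim N(0,I)$ are all independent.

Write $\operatorname{av}$ for the average over $j\in J$, and put $\delta=\sqrt{r/N}\le1$. The letter $K$ denotes constants that depend only on $\mu,\sigma,B$. Each probabilistic estimate below fails with probability $O(n^{-4})$. The $o(1)$ terms are uniform in $J$, $a$ and $(S_j)$.

We may assume $\|g\|\le2$. Then $\|z\|$ and $s$ are bounded, so Lemma 9(c) applies. By (R2), $\|V_J\|^2\le KN\log n$.

**Step 1: the noise in the column features.** Condition on $g$. Let $\bar z=z/\|z\|$, and write $w_j=\xi_j\bar z+w_j^\perp$ with $w_j^\perp\perp z$. Put $\theta_j=\sigma\langle g,v_j\rangle-S_j$. Then $\rho_j=\theta_j+\sigma\|z\|\xi_j$. Since $s-\sigma^2\|z\|^2=\sigma^2$, Lemmas 9(a) and 8(c) give

$$\mathbb E\psi_s(\rho_j)=\psi_{\sigma^2}(\theta_j),\qquad \mathbb E\psi_s'(\rho_j)=\psi_{\sigma^2}'(\theta_j),\qquad \mathbb E\,\xi_j\psi_s(\rho_j)=\sigma\|z\|\,\psi_{\sigma^2}'(\theta_j).$$

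Define $F_1=\operatorname{av}\psi_{\sigma^2}(\theta_j)v_j$ and $c_1=\operatorname{av}\psi_{\sigma^2}'(\theta_j)$. Split $F$ as

$$F=\operatorname{av}\psi_s(\rho_j)v_j+\sigma\bar z\operatorname{av}\xi_j\psi_s(\rho_j)+\sigma\operatorname{av}\psi_s(\rho_j)w_j^\perp .$$

We bound the three terms in turn.

- The first term averages independent vectors of norm at most $K\sqrt r$. Its distance from its mean $F_1$ therefore has expectation at most $K\delta$. This distance is Lipschitz in $(\xi_j)$ with constant $K\|V_J\|/N\le K\sqrt{\log n/N}$. Since $N\ge\log^4n$, the distance is at most $K\delta+o(1)$.
- The second term involves an average of independent subgaussian scalars. It is within $K\sqrt{\log n/N}$ of its mean $\sigma^2c_1z$.
- Given $(\xi_j)$, the third term is centered Gaussian with covariance at most $(K/N)I$. Its norm is at most $K\delta$.

Applying Hoeffding's inequality to $c$ as well, we get

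$$\|F-F_1-\sigma^2c_1z\|\le K\delta+o(1),\qquad c=c_1+o(1). \tag{3}$$

**Step 2: the noise in the hint.** Now take expectations over $g\sim N(0,I/r)$. Let $s_j=\sigma^2(1-\|v_j\|^2/r)$, which is $o(1)$ by (R1). By Lemma 9(a),

$$\alpha_j:=\mathbb E\psi_{\sigma^2}(\theta_j)=\psi_{s_j}(-S_j),\qquad \beta_j:=\mathbb E\psi_{\sigma^2}'(\theta_j)=\psi_{s_j}'(-S_j).$$

Put $b=\operatorname{av}\alpha_jv_j$ and $\bar c=\operatorname{av}\beta_j$. Lemma 9(b) and (c) give

$$|\alpha_j|\le1,\qquad \bar c\ge\gamma B/7-o(1). \tag{4}$$

This is the only place where the good entries are used.

By Lemma 8(c), we can write

$$\psi_{\sigma^2}(\theta_j)=\alpha_j+\sigma\beta_j\langle g,v_j\rangle+h_j ,$$

where $h_j$ is a function of $\langle g,v_j\rangle$ that is orthogonal to affine functions and has $\mathbb Eh_j^2\le K$. Hence

$$F_1-b-\sigma\bar cg=\sigma Eg+\operatorname{av}h_jv_j,\qquad\text{where } E=\operatorname{av}\beta_j(v_jv_j^T-I). \tag{5}$$

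The vector $(\beta_j/K)$ is a convex combination of sign vectors, and each sign vector splits $J$ into two sets. Applying (R3) to both sets gives $\|E\|_F\le K(r/\sqrt N+\log n)$. Therefore

$$\mathbb E\|Eg\|\le\|E\|_F/\sqrt r\le K\delta+o(1).$$

For $j\ne k$, (R1) shows that the squared correlation of $\langle g,v_j\rangle$ and $\langle g,v_k\rangle$ is at most $K\log n/r$. By Lemma 8(c) and (R1) again,

$$\mathbb E\|\operatorname{av}h_jv_j\|^2=\frac1{N^2}\sum_{j,k}\mathbb E[h_jh_k]\,\langle v_j,v_k\rangle\le\frac{Kr}N+\frac{K\log^{3/2}n}{\sqrt r}=K\delta^2+o(1).$$

So the norm of (5) has expectation at most $K\delta+o(1)$.

The Jacobian of $F_1$ with respect to $g$ has norm at most $K\|V_J\|^2/N\le K\log n$. The gradient of $c_1$ has norm at most $K\sqrt{\log n}$. Since $\sqrt r\,g$ is standard Gaussian, Lemma 8(a) bounds the fluctuations of the norm of (5) and of $c_1$ by $K\log^{3/2}n/\sqrt r=o(1)$. Thus

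$$\|F_1-b-\sigma\bar cg\|\le K\delta+o(1),\qquad c_1=\bar c+o(1).$$

Combine this with (3), (4) and $\sigma g=z-a$. We obtain $c\ge\gamma B/8$ and

$$F=c\big((1+\sigma^2)z-a\big)+b+e,\qquad \|e\|\le K\delta+o(1). \tag{6}$$

**Step 3: the bias.** By (6) and the definition of $\hat a_i$,

$$\hat a_i-a=\sigma\Pi g-(I-\Pi)(b+e)/c .$$

The trace of $Y_J^TY_J/N$ is at most $2(1+\sigma^2)r$, so $\Pi$ has rank at most $2(1+\sigma^2)r/\Lambda$. Since $\Pi$ is independent of $g$,

$$\sigma\|\Pi g\|\le\sigma\sqrt{2(1+\sigma^2)/\Lambda}+o(1)\le\epsilon_0/4+o(1).$$

Next, write $b=\operatorname{av}\alpha_jy_j-\sigma\operatorname{av}\alpha_jw_j$. The $\alpha_j$ are deterministic, so the second term is Gaussian and has norm at most $K\delta$. For a unit vector $x$ in the range of $I-\Pi$, the Cauchy–Schwarz inequality and (4) give $|\operatorname{av}\alpha_j\langle x,y_j\rangle|\le\sqrt\Lambda$. Hence $\|(I-\Pi)b\|\le\sqrt\Lambda+K\delta$, and

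$$\|\hat a_i-a\|\le\frac{\epsilon_0}4+\frac{8(\sqrt\Lambda+K\delta)}{\gamma B}+o(1)=\frac{\epsilon_0}2+\frac{8K\delta}{\gamma B}+o(1).$$

We have $\delta\le C^{-1/2}$, and $K$ does not depend on $C$. For large $C$, the right side is at most $3\epsilon_0/4+o(1)$. ■

### Proof of Theorem 4

Take $\eta=1/B$, and put $A=UM_0$ and $A'=VM_0^T$. Apply Lemma 3 to all $2n$ lines. With probability at least $1-2n^{-2}$, both $\|\hat A-A\|_F$ and $\|\hat A'-A'\|_F$ are at most $\epsilon_0\sqrt{nr}$.

Capping singular values is the Frobenius projection onto a spectral ball, and this ball contains $A$ and $A'$. So the same bounds hold for $\bar A$ and $\bar A'$.

The singular value decomposition of $M_0$ shows that $\|M^+\|\le1/(2\sqrt{\epsilon_0})$ and $\|M_0M^+M_0-M_0\|\le\sqrt{\epsilon_0}/2$. Therefore

$$\begin{aligned}\sqrt r\,\|L^*-L_0\|_F&\le\|\bar AM^+\bar A'^T-AM^+A'^T\|_F+\|U(M_0M^+M_0-M_0)V^T\|_F\\&\le(\mu+\mu^2/2)\sqrt{\epsilon_0}\,n\sqrt r\;\le\;\epsilon n\sqrt r .\end{aligned}$$

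■

### Proof of Theorem 5

We choose a small constant $\beta$, and then $\epsilon_0$, in Step 2. Since $p\le1$, we have $r=O(n/\log^2n)$. Also $(T+1)q=o(p)$, so the batches are well defined.

Put $E_1=X^TU/n$, $E_2=V^TY/n$ and $\lambda=4\sqrt{(1+\sigma^2)\beta\log(e/\beta)}$. By Lemma 8 and union bounds, the following hold with probability $1-o(1)$:

- All singular values of $U$ and $V$ are $(1+o(1))\sqrt n$, and $\|X\|,\|Y\|=O(\sqrt n)$.
- All rows of $U,V,X,Y$ have norm $O(\sqrt r)$.
- $\|E_1-I\|$ and $\|E_2-I\|$ are $O(\sqrt{r/n})$.
- $\|X_J\|,\|Y_J\|\le\lambda\sqrt n$ whenever $|J|\le\beta n$.

By Chernoff's bound, with probability $1-o(1)$ every line of $\Omega_0$ has at least $r\sqrt{\log n}/2$ entries, of which at least a $\gamma/2$ fraction are clean. Lemmas 2 and 3 then show that every row of $\hat A-UM_0$ and of $\hat A'-VM_0^T$ has norm at most $\epsilon_0\sqrt r$.

Let $D_t=\Omega_0\cup\dots\cup\Omega_{t-1}$. Let $\mathcal E_t$ be the event that all the statements above hold and that $D_t$ has at most $\beta n/2$ entries in every line. These events decrease with $t$, and $\mathcal E_t$ is determined before batch $t$ is revealed. Since $Tq=o(1)$, we have $\Pr(\mathcal E_T)=1-o(1)$.

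**Step 1: reduction to the factors.** Define

$$P_0=\frac{\sqrt r}nL_0Y=UM_0E_2,\qquad Q_0=\frac{\sqrt r}nL_0^TX=VM_0^TE_1^T,\qquad G_0=\frac1nX^TP_0=E_1M_0E_2 .$$

Then $L_0=P_0G_0^{-1}Q_0^T/\sqrt r$. On $\mathcal E_t$, these three matrices lie in the respective convex sets used by the algorithm. So no projection increases the distance to them. In particular, $\|G-G_0\|_F=O(n^{-1/2})\|P-P_0\|_F$.

The matrices $P,Q,P_0,Q_0$ have spectral norm at most $2\sqrt n$, and $G^{-1},G_0^{-1}$ have spectral norm at most $2\kappa$. Replacing one factor at a time gives

$$\|Z_t-L_0\|_F\le K_0\sqrt{n/r}\,\big(\|P-P_0\|_F+\|Q-Q_0\|_F\big), \tag{7}$$

where $K_0$ depends only on $\sigma$ and $\kappa$.

**Step 2: contraction.** Condition on $U,V,X,Y,S$, on the randomness of Algorithm 1, and on the earlier batches with their labels. Assume $\mathcal E_t$. Each entry outside $D_t$ then belongs to $\Omega_t$ independently with probability $q_t$, and if so it is clean with probability $\gamma$.

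Let $\Delta=Z_{t-1}-L_0$ and $H=\mathbb E[Z'-L_0]$. On $D_t$ we have $H=\Delta$. Outside $D_t$,

$$H_{ij}=\Delta_{ij}+\chi(-\Delta_{ij})+\frac{1-\gamma}\gamma\,\chi(S_{ij}-\Delta_{ij}).$$

This vanishes if $|\Delta_{ij}|<\tau/2$, because $|S_{ij}|\ge\tau$. Otherwise its magnitude is at most $|\Delta_{ij}|/\gamma$.

Every observed entry, clean or corrupted, satisfies $|\chi(R-Z_{t-1})_{ij}|\le|\Delta_{ij}|$. So $\Xi=Z'-L_0-H$ has independent centered entries with variances at most $\Delta_{ij}^2/(\gamma^2q)$. It follows that

$$\mathbb E\|\Xi Y\|_F^2=O(r/q)\,\|\Delta\|_F^2=o(n)\,\|\Delta\|_F^2 . \tag{8}$$

Consider the distance between row $i$, after projection onto its ball, and row $i$ of $P_0$. There are two cases.

- Suppose $\|\Delta_i\|^2\le\beta\tau^2n/8$. Then at most $\beta n/2$ entries of $\Delta_i$ reach $\tau/2$ in magnitude, so $H_i$ has at most $\beta n$ nonzero entries. The distance is at most
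$$\frac{\sqrt r}n\|(H_i+\Xi_i)Y\|\le\frac\lambda\gamma\sqrt{\frac rn}\,\|\Delta_i\|+\frac{\sqrt r}n\|\Xi_iY\| .$$
- Otherwise, we use the fact that both rows lie in the same ball. The distance is at most
$$4\epsilon_0\sqrt r\le\frac{12\epsilon_0}{\tau\sqrt\beta}\sqrt{\frac rn}\,\|\Delta_i\| .$$

Combining the rows and using (8), we get

$$\mathbb E\|P-P_0\|_F\le\Big(\frac\lambda\gamma+\frac{12\epsilon_0}{\tau\sqrt\beta}+o(1)\Big)\sqrt{\frac rn}\,\|\Delta\|_F .$$

The same bound holds for $Q$. Choose $\beta$, and then $\epsilon_0$, so that the bracket is at most $1/(4K_0)$. By (7), $\mathbb E\|Z_t-L_0\|_F\le\|\Delta\|_F/2$.

**Step 3: exactness.** On $\mathcal E_1$ we have $\|L_0\|_F\le2n$. Iterating Step 2 gives

$$\mathbb E\big[\|Z_T-L_0\|_F\,\mathbf 1_{\mathcal E_T}\big]\le2^{-T}\cdot2n\le2/n .$$

By Markov's inequality, with probability $1-o(1)$ every entry of $Z_T-L_0$ is smaller than $\tau/2$ in magnitude. The final test then keeps exactly the clean observations.

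The clean set contains each entry independently with probability $p\gamma$, and it is independent of $L_0$. The matrix $L_0$ has rank $r$. Its leverage scores are $O(r/n)$, by the bounds on $U$ and $V$ listed above. Lemma 10 completes the proof. ■

### Proof of Corollary 6

With probability $1-o(1)$, the first three bulleted statements in the preceding proof hold, and $\max_{i,j}|(L_0)_{ij}|=O(\sqrt{\log n})$. Condition on $U,V,X,Y$. The independent matrices $\sqrt r\,(L_0)_{i_kj_k}x_{i_k}y_{j_k}^T$ have mean

$$E_1M_0E_2=M_0+O(\sqrt{r/n}).$$

Their norms are $O(r^{3/2}\sqrt{\log n})$. Their left and right second moments have norm $O(r^2\log n)$. By the matrix Bernstein inequality (Tropp, 2012), with probability $1-o(1)$ their average deviates from its mean by

$$O\Big(\frac{r\log n}{\sqrt m}+\frac{(r\log n)^{3/2}}m\Big).$$

Capping the singular values at most doubles the spectral error. Hence $\|\hat M-M_0\|=O(\log^{-3}n)$.

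Run Algorithm 1 with $M_0$ and with $\hat M$, using the same vectors $g_i'$. Positive semidefinite matrices satisfy $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$. So the two hints for any line differ by $O(\log^{-3/2}n)$.

By Lemma 2 applied to $Y/\sqrt{1+\sigma^2}$, we have $\|Y_J\|^2=O(N\log n)$. For $z$ in a bounded set, Lemma 9(c) therefore gives

$$\|F\|=O(\sqrt{\log n}),\qquad\|\nabla_zc\|=O(\sqrt{\log n}),\qquad\|\nabla_zF\|=O(\log n).$$

At the hint computed from $M_0$ we have $c\ge\gamma B/8$, and $\Pi$ does not depend on the hint. So $\hat a_i$ changes by $O(\log^{-1/2}n)$. This is absorbed by the slack at the end of the proof of Lemma 3. The same argument applies to the columns.

The matrix $M_0$ is used in two other places. In Theorem 4, $M^+$ changes by $o(1)$ in spectral norm, which changes $L^*$ by $o(n)$ in Frobenius norm. This is absorbed because $\mu+\mu^2/2<2\mu^2$. In Algorithm 2, the ball around $\hat M$ still contains $G_0$, and its members satisfy $\|G^{-1}\|\le3\kappa$. Only the constant $K_0$ changes. The trusted positions are independent of the batches, so we may include them in the conditioning of Step 2. ■

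### Proof of Proposition 7

(a) Let $R_{ij}=(-1)^{i+j}\langle u_i,v_j\rangle/\sqrt r$. The data are the same for both choices of $M_0$, and half of each line is clean in either case. The two targets are negatives of each other. So the average of the two risks is at least $\mathbb E\|L_0\|_F^2=n^2$.

(b) The adversary draws $U'$ independently from the conditional law of $U$ given $X$, and sets $L'=U'V^T/\sqrt r$. A fair coin decides which color of the checkerboard shows $L_0$ and which shows $L'$. Swapping $U$ with $U'$ and reversing the coin preserves both the joint law and the data. Hence $\hat L$ has the same risk for $L_0$ as for $L'$. This risk is at least

$$\tfrac14\,\mathbb E\|L_0-L'\|_F^2=\frac{\sigma^2n^2}{2(1+\sigma^2)} .$$

(c) Take $S_{ij}=-2U_{i1}V_{j1}/\sqrt r$. In each entry of $R$, the coordinate $U_{i1}$ is then multiplied by an independent fair sign. Reveal to the estimator all of $V$, and all of $U$ except the signs in its first column. Given this information, $R$ is independent of those signs. The expected conditional variance of $(L_0)_{ij}$ is therefore $c_\sigma/r$, where

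$$c_\sigma=\mathbb E\operatorname{Var}\big(U_{11}\,\big|\,|U_{11}|,X_{11}\big)>0 .$$

Summing over the entries proves the claim.

(d) Reveal $V$ to the estimator. Given $V$ and the data, $u_i$ is Gaussian. Its covariance is $\sigma^2/(1+\sigma^2)$ times a projection of rank at least $r/2$. Each row thus contributes at least

$$\frac{\sigma^2}{2(1+\sigma^2)}\,\mathbb E\,s_{\min}(V)^2$$

to the risk. By Lemma 8(b), $\mathbb E\,s_{\min}(V)^2\ge n/4$. ■
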